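# Greedy control with or without damping: the rate $N^{-1/2}$ for linear systems with a parametrized speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic optimal control problems with a terminal cost in which a scalar parameter scales the speed of the dynamics, and we study the Kolmogorov widths $d_N$ of the manifold of optimal final time adjoints. We first prove that the widths and the errors of the greedy control algorithm are $O(N^{-1/2})$. This holds for every strongly continuous semigroup, admissible control operator, bounded terminal weight and target, provided that the initial state lies in the domain of the generator. Neither dissipation nor analytic parameter dependence is needed. We then treat the wave equation with Dirichlet boundary control on a smooth bounded domain of any dimension, with arbitrary bounded viscous damping and a strictly positive terminal weight. Here the exponent $1/2$ cannot be improved for any target outside a closed affine subspace of infinite codimension. For these targets and finitely many actuators, $d_N\asymp N^{-1/2}$. Finally, for a string with constant damping and a continuous target position, we compute the limit of $\sqrt N\,d_N$ on parameter intervals where the number of times a wave crosses the string exceeds one and is not an integer.

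## 1 Introduction

We study families of linear control systems in which a parameter $\mu$ sets the speed of the dynamics, as the propagation speed does in a wave equation. The cost consists of the control energy and a penalty on the distance from a target at the final time. For each $\mu$, the optimal control is determined by a single vector, the optimal final time adjoint $\varphi_\mu$.

When many values of $\mu$ have to be treated, one would like to approximate all the $\varphi_\mu$ from one space of small dimension $N$. Greedy control builds such a space from snapshots. It was introduced by Lazar and Zuazua [13] for controllability problems. Kleikamp, Lazar and Molinari [9] extended it to penalized problems and predicted the reduced coefficients by machine learning, and a reduction of the dynamics was added in [11]. The accuracy of all these methods is limited by the Kolmogorov width $d_N(\mathcal M)$ of the manifold $\mathcal M=\{\varphi_\mu\}$.

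A priori bounds for this width are usually derived from holomorphic parameter dependence [3, 14], which fails for hyperbolic equations [13, Section 6]. In [9], fast decay is observed numerically for the heat equation and slow decay for the undamped wave equation. For a damped wave equation, the decay is fast for about seven modes and then slows down. The authors identify dissipation as the decisive property. This leaves open whether any rate holds without dissipation, and whether damping improves the rate.

The closest lower bounds that we know of rely on singular data. The bounds of order $N^{-1/2}$ for uncontrolled transport and waves [15, 7] use discontinuous data, and for transport the rate improves with their smoothness [1]. For optimal control, Kleikamp, Lazar and Muñoz [10] show that the adjoints inherit slow decay from a family of moving targets when the Gramian does not depend on the parameter. It is also known that a smooth cutoff in time makes exact controls of smooth data smooth, and that this can fail without the cutoff [4, 6].

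We answer both questions for a parametrized speed.

1. The widths and the greedy errors are $O(N^{-1/2})$ for every semigroup with an admissible control operator (Theorem 1). The initial state must lie in the domain of the generator, and the linear system for the adjoint must be uniformly coercive. Every bounded terminal weight is covered, and the target can be arbitrarily rough.
2. For hyperbolic boundary control, either $\mu\mapsto\varphi_\mu$ is Lipschitz or the exponent $1/2$ is optimal (Theorem 2). The first case occurs only for an exceptional set of targets. This applies to the Dirichlet-controlled wave equation on any smooth bounded domain with any bounded viscous damping, and to smooth targets that do not depend on $\mu$ (Theorem 3). The bounds match up to constants for finitely many actuators. Otherwise they match along a subsequence, up to a logarithmic factor.
3. For the continuous counterpart of the damped string in [9], we compute $\lim\sqrt N\,d_N$ when the number $\mu T$ of crossings of the string stays between two consecutive positive integers (Theorem 4). The formula involves the value of the optimal control at time zero, and the damping constant $\nu$ contributes a prefactor $e^{-\nu T/2}$.

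The proofs start from the classical fact that a Gramian increases with the time horizon. A higher speed acts like a longer horizon, so the squared increments of $\varphi_\mu$ are controlled by the decrease of the optimal cost. The same monotonicity yields a Bessel inequality for the increments, from which the lower bounds follow.

Section 2 introduces the problem, and Section 3 proves the upper bound. Section 4 contains the lower bounds and their consequences for the computational costs. The damped string is analyzed in Section 5, and Section 6 closes with open questions.

## 2 Parametrized Optimal Control Problems

### 2.1 Notation and Problem Definition

Let $X$ and $U\neq\{0\}$ be real Hilbert spaces, and let $A$ generate a strongly continuous semigroup on $X$. Let $B$ be a possibly unbounded control operator that is admissible [16]. This means that the input map $f\mapsto\int_0^he^{sA}Bf(s)\,ds$ is bounded from $L^2(0,h;U)$ to $X$ for every $h>0$. For $\mu\in\mathcal P=[\mu_0,\mu_1]$, where $0<\mu_0<\mu_1$, we consider

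$$\dot x=\mu(Ax+Bu)+D_\mu x\quad\text{on }[0,T],\qquad x(0)=x^0_\mu. \tag{1}$$

The bounded operator $D_\mu$ contains the damping. Given $\rho>0$, we minimize

$$\mathcal J_\mu(u)=\frac12\big\|S_\mu^{-1/2}\big(E_\mu x(T)-x^T_\mu\big)\big\|^2+\frac\rho2\int_0^T\|u(t)\|^2\,dt. \tag{2}$$

Here $\|S^{-1/2}z\|$ denotes $\inf\{\|w\|:S^{1/2}w=z\}$, which may be infinite. In particular, $S_\mu=0$ imposes the target exactly.

**Assumption 1 (Regularity of the data).** The operators $D_\mu,E_\mu,S_\mu\in\mathcal L(X)$ and the vectors $x^0_\mu,x^T_\mu\in X$ are Lipschitz continuous in $\mu$. Each $S_\mu$ is self-adjoint and positive semidefinite, and $x^0_\mu$ is bounded in $D(A)$.

For a compact subset $K$ of a Hilbert space we write

$$d_N(K)=\inf_{\dim Y\le N}\ \sup_{z\in K}\operatorname{dist}(z,Y).$$

### 2.2 The Linear System for the Final Time Adjoint

Put $G_\mu=A+\mu^{-1}D_\mu$, and define $L_\mu\colon L^2(0,\mu_1;U)\to X$ and $b_\mu\in X$ by

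$$L_\mu f=\Big(\frac{\mu T}{\rho}\Big)^{1/2}E_\mu\int_0^{\mu_1}e^{sTG_\mu}Bf(s)\,ds,\qquad b_\mu=E_\mu e^{\mu TG_\mu}x^0_\mu-x^T_\mu. \tag{3}$$

We write $\mathbf 1_I$ both for the indicator function of an interval $I$ and for multiplication by it. Substitute $f(s)=(\rho T/\mu)^{1/2}u(T-sT/\mu)$ for $0<s<\mu$. The problem then becomes the minimization of $\frac12(\|w\|^2+\|f\|^2)$ subject to $S_\mu^{1/2}w-L_\mu\mathbf 1_{(0,\mu)}f=b_\mu$. Its solution is $w=S_\mu^{1/2}\varphi_\mu$, $f=-\mathbf 1_{(0,\mu)}L_\mu^*\varphi_\mu$, where

$$Q_\mu\varphi_\mu=b_\mu,\qquad Q_\mu=S_\mu+\Lambda_\mu,\qquad \Lambda_\mu=L_\mu\mathbf 1_{(0,\mu)}L_\mu^*. \tag{4}$$

The operator $\Lambda_\mu$ is the controllability Gramian. Solvability of (4) is ensured by the next assumption.

**Assumption 2 (Coercivity).** There is $\gamma>0$ such that $Q_\mu\ge\gamma\,\mathrm{Id}$ for all $\mu\in\mathcal P$.

We call $\varphi_\mu$ the optimal final time adjoint and set $\mathcal M=\{\varphi_\mu:\mu\in\mathcal P\}$. The number $V(\mu)=\langle b_\mu,\varphi_\mu\rangle$ is twice the optimal cost.

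**Remark 1 (Choice of the terminal weight).** For a bounded, strictly positive weight $M$, take $E_\mu=\mathrm{Id}$ and $S_\mu=M^{-1}$. Then (4) is the equation $(\mathrm{Id}+M\Lambda_\mu)\varphi_\mu=Mb_\mu$ of [9]. If $M$ is only semidefinite, take $S_\mu=\mathrm{Id}$, $E_\mu=M^{1/2}$ and the target $M^{1/2}x_\mu^T$. The adjoint of [9] is then $M^{1/2}\varphi_\mu$. In both cases Assumption 2 holds without any controllability. For $S_\mu=0$ and invertible $E_\mu$, it expresses uniform exact controllability.

In Sections 3 and 4.1, the constants $C$ and those implicit in $O(\cdot)$ for operators and increments depend only on the following quantities: $T$, $\rho$, $\gamma$, upper bounds for $\mu_0^{-1}$ and $\mu_1$, the bounds in Assumption 1, and bounds for the semigroup and the input map on $[0,\mu_1T]$.

For $D,D'$ in a bounded subset of $\mathcal L(X)$ and $h\le\mu_1T$, Duhamel's formula and Gronwall's inequality give

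$$\Big\|\int_0^h\big(e^{s(A+D)}-e^{s(A+D')}\big)Bf(s)\,ds\Big\|\le Ch\,\|D-D'\|\,\|f\|_{L^2}. \tag{5}$$

Likewise $\|e^{h(A+D)}-e^{h(A+D')}\|\le Ch\|D-D'\|$. Hence $L_\mu$ is Lipschitz in the operator norm. The vector $b_\mu$ is Lipschitz as well, because $x^0_\mu$ is bounded in $D(A)$.

The only irregular part of (4) is therefore the projection $\mathbf 1_{(0,\mu)}$. It is strongly continuous in $\mu$, so $\varphi_\mu$ and $V$ are continuous.

## 3 A Convergence Rate without Dissipation

### 3.1 Increments of the Adjoint and of the Optimal Cost

For an interval $I=[\alpha,\beta]\subset\mathcal P$ we set

$$f_I=\mathbf 1_IL_\alpha^*\varphi_\alpha,\qquad g_I=Q_\beta^{-1}L_\alpha f_I.$$

Up to scaling and sign, $f_I$ is the optimal control for the speed $\alpha$, continued by the adjoint equation to a short period before time zero. In sums over intervals, $\alpha$ and $\beta$ always denote the endpoints of $I$.

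**Lemma 1 (Increment estimates).** *Under Assumptions 1 and 2 the following statements hold.*

*(i) $\|\varphi_\beta-\varphi_\alpha+g_I\|\le C|I|$.*

*(ii) There is a constant $C_0\le C$ such that the additive interval function*
$$\omega(I)=V(\alpha)-V(\beta)+C_0|I|$$
*satisfies $|I|+\|f_I\|^2\le C\omega(I)$ and $\omega(\mathcal P)\le C$.*

*(iii) For every finite partition $\Pi$ of $\mathcal P$ into intervals and every $y\in X$,*
$$\sum_{I\in\Pi}\|\mathbf 1_IL_\alpha^*Q_\beta^{-1}y\|^2\le C\|y\|^2.$$

*Proof.* Since $S_\mu$ and $L_\mu$ are Lipschitz, we have in the operator norm

$$Q_\beta-Q_\alpha=L_\alpha\mathbf 1_IL_\alpha^*+O(|I|). \tag{6}$$

Put $\tilde f_I=\mathbf 1_IL_\alpha^*\varphi_\beta$. Subtracting the equations (4) at $\alpha$ and $\beta$ gives

$$Q_\beta(\varphi_\beta-\varphi_\alpha)=-L_\alpha f_I+O(|I|),\qquad Q_\alpha(\varphi_\beta-\varphi_\alpha)=-L_\alpha\tilde f_I+O(|I|). \tag{7}$$

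The first identity proves (i).

Let $K_I=\mathbf 1_IL_\alpha^*Q_\alpha^{-1}L_\alpha\mathbf 1_I$, so that $0\le K_I\le C\,\mathrm{Id}$. Applying $\mathbf 1_IL_\alpha^*Q_\alpha^{-1}$ to the second identity yields

$$\tilde f_I=(\mathrm{Id}+K_I)^{-1}f_I+O(|I|).$$

By the symmetry of $Q_\mu$ and by (6),

$$\begin{aligned}
V(\alpha)-V(\beta)&=\langle(Q_\beta-Q_\alpha)\varphi_\alpha,\varphi_\beta\rangle-\langle b_\beta-b_\alpha,\varphi_\alpha+\varphi_\beta\rangle\\
&=\langle f_I,\tilde f_I\rangle+O(|I|)\ \ge\ C^{-1}\|f_I\|^2-C|I|.
\end{aligned}$$

Together with $0\le V\le C$, this proves (ii).

It also follows that $\|\tilde f_I\|^2\le C\omega(I)$, and hence $\sum_{I\in\Pi}\|\tilde f_I\|^2\le C$. For a unit vector $y$, apply this to the data $x_\mu^0=0$, $x_\mu^T=-y$, for which $\varphi_\mu=Q_\mu^{-1}y$. The result is (iii). ∎

The function $\mu\mapsto\omega([\mu_0,\mu])$ is continuous and strictly increasing. Let $\Pi_n$ be the partition of $\mathcal P$ into $n$ intervals on which $\omega$ takes equal values. Then $\Pi_{2n}$ refines $\Pi_n$, and

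$$|I|+\|f_I\|^2\le C/n\qquad\text{for }I\in\Pi_n. \tag{8}$$

### 3.2 Widths and Greedy Errors

As in [9], the greedy algorithm is driven by a residual. Starting from $X^0=\{0\}$, it chooses a parameter at which

$$\eta_k(\mu)=\min_{p\in X^k}\|Q_\mu p-b_\mu\|$$

is at least half of its supremum over $\mathcal P$. The corresponding adjoint is added to $X^k$ to form $X^{k+1}$.

**Theorem 1 (Universal rate).** *Let Assumptions 1 and 2 hold. For every $N\ge1$ there are $N$ elements of $\mathcal M$ such that each $\varphi_\mu$ is within $CN^{-1/2}$ of one of them. Moreover,*

$$d_N(\mathcal M)\le\sup_{\mu\in\mathcal P}\operatorname{dist}(\varphi_\mu,X^N)\le CN^{-1/2}.$$

*Proof.* Lemma 1 (i) and (ii) give

$$\|\varphi_\beta-\varphi_\alpha\|^2\le C\omega([\alpha,\beta]). \tag{9}$$

The adjoints at the right endpoints of the intervals in $\Pi_N$ therefore have the first property. In particular $d_N(\mathcal M)\le CN^{-1/2}$.

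We have $\gamma\operatorname{dist}(\varphi_\mu,X^k)\le\eta_k(\mu)\le C\operatorname{dist}(\varphi_\mu,X^k)$, so the algorithm is a weak greedy algorithm with a constant $\vartheta\ge1/C$. By [5, Corollary 3.3], for a compact subset of the unit ball of a Hilbert space, $d_N\le C_1N^{-r}$ for all $N\geq1$ implies that the weak greedy error is at most $2^{5r+1}\vartheta^{-2}C_1N^{-r}$. We apply this with $r=1/2$ after rescaling $\mathcal M$. ∎

The constant involves neither $\dim X$ nor the norm of $A$. The bound is thus uniform over any family of discretizations that satisfies the hypotheses uniformly.

**Remark 2 (An explicit constant).** Suppose that $D_\mu=0$ and $x^0_\mu=0$, and that $S_\mu,E_\mu,x^T_\mu$ are constant. Then $Q_\mu$ is nondecreasing, and

$$\langle Q_\alpha(\varphi_\beta-\varphi_\alpha),\varphi_\beta-\varphi_\alpha\rangle=\langle Q_\alpha\varphi_\beta,\varphi_\beta\rangle-2V(\beta)+V(\alpha)\le V(\alpha)-V(\beta).$$

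For the weight $M=\kappa\,\mathrm{Id}$ this gives $d_N(\mathcal M)\le\kappa\|x^T\|N^{-1/2}$, whatever $A$, $B$, $T$, $\rho$ and $\mathcal P$ are.

**Remark 3 (Control constraints).** Let $S_\mu\ge\gamma\,\mathrm{Id}$. The width bound persists if $\frac\rho2\|u\|^2$ is replaced by a lower semicontinuous, strongly convex function $\ell\colon U\to[0,\infty]$ with $\ell(0)=0$. Indeed, by Fenchel duality the adjoint minimizes

$$\Phi_\mu(p)=\tfrac12\langle S_\mu p,p\rangle-\langle b_\mu,p\rangle+\frac T\mu\int_0^\mu\ell^*\big(-(\mu\rho/T)^{1/2}(L_\mu^*p)(s)\big)\,ds.$$

The conjugate $\ell^*$ is nonnegative, vanishes at zero and has a Lipschitz gradient. Hence the minimizers are bounded, and $\Phi_\alpha\le\Phi_\beta+C(\beta-\alpha)$ on bounded sets, with $C$ now also depending on $\ell$. Strong convexity gives

$$\tfrac\gamma2\|\varphi_\beta-\varphi_\alpha\|^2\le\min\Phi_\beta-\min\Phi_\alpha+C(\beta-\alpha).$$

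It remains to divide the range of the bounded nondecreasing function $\min\Phi_\mu+C\mu$ into $N$ equal parts.

**Remark 4 (No such rate for the controls).** Theorem 1 supports the choice in [9, 13] of reducing adjoints rather than controls. Consider transport on $(0,\infty)$ with inflow control, $x^0=0$, $M=\mathrm{Id}$, $T=\rho=1$ and $\mathcal P=[1,2]$. The optimal controls are

$$u_\mu(t)=\frac\mu{1+\mu}\,x^T(\mu(1-t)).$$

Suppose that their widths were $O(\varepsilon_N)$ for every $x^T\in L^2$, with a fixed positive sequence $\varepsilon_N\to0$. Baire's theorem would then bound the $2N$-width by a fixed multiple of $\varepsilon_N\|x^T\|$. This is impossible: indicators of short intervals near $1/2$ produce arbitrarily many controls with disjoint supports and norms comparable to $\|x^T\|$.

## 4 The Kolmogorov Barrier for Hyperbolic Boundary Control

### 4.1 A Dichotomy for the Widths

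If $B$ is bounded, then $\|L_\alpha\mathbf 1_I\|^2$ is at most a multiple of $|I|$, and $\varphi_\mu$ is Lipschitz by (6). Boundary control of waves is different. The dynamics do not smooth, and a short input produces a state of comparable norm.

**Assumption 3 (Hyperbolic boundary control).** There is $c>0$ with the following properties.

(a) $\|e^{tA}x\|\ge c\|x\|$ and $\|E_\mu x\|\ge c\|x\|$ for all $x\in X$, $t\in[0,1]$ and $\mu\in\mathcal P$.

(b) For each finite-dimensional subspace $U_0\subset U$ there is $h>0$ such that

$$\Big\|\int_0^he^{sA}Bf(s)\,ds\Big\|\ge c\|f\|_{L^2}\qquad\text{for all }f\in L^2(0,h;U_0).$$

This assumption does not involve the damping. For small $t$ we have $\|e^{tG_\mu}-e^{tA}\|\le c/2$. By iteration, $e^{tG_\mu}$ is bounded below uniformly for $t\le\mu_1T$.

For $f$ supported in $[\alpha,\beta]$, factor $e^{\alpha TG_\mu}$ out of the integral in (3) and use (5). This gives a constant $c_1>0$, independent of $U_0$ and $\mu$, such that

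$$\|L_\mu f\|\ge c_1\|f\| \tag{10}$$

whenever $f$ takes values in $U_0$ and is supported in an interval of length at most some $h(U_0)>0$.

We will compare the two quantities

$$f^n=\sum_{I\in\Pi_n}f_I\in L^2(\mathcal P;U),\qquad q_n=\sum_{I\in\Pi_n}\|L_\alpha f_I\|^2.$$

The next two lemmas need only Assumptions 1 and 2.

**Lemma 2 (The widths control the increments).** *For all $n,N\ge1$,*

$$q_n\le C\Big(\frac Nn+n\,d_N(\mathcal M)^2\Big).$$

*Proof.* Let $Y$ have dimension at most $N$ and approximate $\mathcal M$ within $\varepsilon$. Let $P$ be the orthogonal projection onto $Y$ and $(y_k)$ an orthonormal basis of $Y$. By (8) and Lemma 1 (iii),

$$\sum_{I\in\Pi_n}\|Pg_I\|^2=\sum_k\sum_{I\in\Pi_n}\langle f_I,\mathbf 1_IL_\alpha^*Q_\beta^{-1}y_k\rangle^2\le C\frac Nn.$$

By Lemma 1 (i) and (8), $\|(\mathrm{Id}-P)g_I\|\le2\varepsilon+C/n$. Since $\|L_\alpha f_I\|\le C\|g_I\|$, summation gives $q_n\le C(N/n+n\varepsilon^2)$. Now take the infimum over $Y$. ∎

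**Lemma 3 (Criterion for Lipschitz dependence).** *If $\liminf_n\|f^n\|=0$, then $\mu\mapsto\varphi_\mu$ is Lipschitz with constant at most $C$.*

*Proof.* Let $\mu'<\mu''$ be nodes of $\Pi_n$ and let $\|y\|=1$. Summing Lemma 1 (i) over the intervals between these nodes gives

$$|\langle\varphi_{\mu''}-\varphi_{\mu'},y\rangle|\le C(\mu''-\mu')+\sum_{I\in\Pi_n}\|f_I\|\,\|\mathbf 1_IL_\alpha^*Q_\beta^{-1}y\|.$$

By the Cauchy–Schwarz inequality and Lemma 1 (iii), the sum is at most $C\|f^n\|$. Pass to a subsequence with $\|f^n\|\to0$. The mesh size tends to zero and $\varphi_\mu$ is continuous, so the Lipschitz estimate follows for all pairs of parameters. ∎

**Theorem 2 (Dichotomy).** *Let Assumptions 1–3 hold. Then exactly one of the following cases occurs.*

*(A) The map $\mu\mapsto\varphi_\mu$ is Lipschitz with constant at most $C$. In particular $d_N(\mathcal M)\le C/N$.*

*(B) For every $r>2$,*
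$$\limsup_{N\to\infty}N^{1/2}(\log N)^r\,d_N(\mathcal M)=\infty.$$

*If $U$ is finite-dimensional, then $d_N(\mathcal M)\asymp N^{-1/2}$ in case (B).*

*For given initial states, the parameter-independent targets that lead to case (A) form either the empty set or a closed affine subspace of infinite codimension in $X$.*

*Proof.* The two cases clearly exclude each other.

*Step 1: if (B) fails, then (A) holds.* Suppose that $d_N(\mathcal M)\le KN^{-1/2}(\log N)^{-r}$ for some $K$, some $r>2$ and all $N\ge2$. Lemma 2 with $n=2^j$ and $N=\lceil2^jj^{-r}\rceil$ shows that $q_{2^j}\le K'j^{-r}$ for large $j$.

We now sum over dyadic scales, as in Young's construction of the Stieltjes integral [17]. Let $[\alpha,\beta]\in\Pi_n$ be divided in $\Pi_{2n}$ at the point $m$. Then $f^{2n}-f^n$ vanishes on $[\alpha,m]$. On $[m,\beta]$ it equals $L_m^*\varphi_m-L_\alpha^*\varphi_\alpha$, whose norm is at most

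$$C\big(\|\varphi_m-\varphi_\alpha\|+m-\alpha\big)\le C\big(\|L_\alpha f_{[\alpha,m]}\|+1/n\big).$$

Consequently $\|f^{2n}-f^n\|^2\le C(q_{2n}+1/n)$. Since $\sum_jj^{-r/2}<\infty$, the sequence $f^{2^j}$ converges strongly in $L^2(\mathcal P;U)$ to some $f$.

Let $v$ be a step function on one of the partitions $\Pi_{2^k}$. It takes values in a finite-dimensional space, so for large $j$ the estimate (10) gives

$$c_1\|v\|\le\Big(\sum_{I\in\Pi_{2^j}}\|L_\alpha\mathbf 1_Iv\|^2\Big)^{1/2}\le q_{2^j}^{1/2}+C\|v-f^{2^j}\|.$$

In the limit, $c_1\|v\|\le C\|v-f\|$. Such step functions are dense, so $f=0$. Lemma 3 now gives (A).

*Step 2: finite-dimensional $U$.* If (A) fails, then $\liminf\|f^n\|>0$ by Lemma 3. By (10) with $U_0=U$, there is $q>0$ such that $q_n\ge c_1^2\|f^n\|^2\ge q$ for all large $n$. In Lemma 2 take $n=kN$, with an integer $k\ge2C/q$. This gives $d_N(\mathcal M)^2\ge q/(2CkN)$ for large $N$. The upper bound is Theorem 1.

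*Step 3: the exceptional targets.* Let $Z$ be the linear space of all $y\in X$ for which $\mu\mapsto Q_\mu^{-1}y$ is Lipschitz. For $y\in Z$ case (B) is impossible, so by Step 1 the Lipschitz constant is at most $C\|y\|$. Hence $Z$ is closed.

Suppose that $Z$ has finite codimension. The family $Q_\mu^{-1}$ is norm continuous on $Z$. Being strongly continuous, it is also norm continuous on the finite-dimensional space $Z^\perp$. Thus $Q_\mu^{-1}$, and with it $Q_\mu$, is norm continuous on $X$. However, (6) and (10) give, for short intervals,

$$\|Q_\beta-Q_\alpha\|\ge\|L_\alpha\mathbf 1_I\|^2-C|I|\ge c_1^2-C|I|,$$

a contradiction. Finally, by linearity of (4), the set of targets leading to (A) is empty or a translate of $Z$. ∎

### 4.2 The Damped Wave Equation in any Dimension

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary. Let $a\in L^\infty(\Omega)$, and let $U\ne\{0\}$ be a closed subspace of $L^2(\partial\Omega)$. The main examples are $L^2(\Gamma)$ for a part $\Gamma$ of the boundary, and the span of finitely many actuator profiles. We consider

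$$\partial_{tt}v+\partial_t(av)=\mu^2\Delta v,\qquad v|_{\partial\Omega}=u(t)\in U,\qquad(v,\partial_tv)(0)=(v^0,v^1)\in H^1_0\times L^2. \tag{11}$$

The state $(v,\partial_tv)(T)$ lies in $X=L^2(\Omega)\times H^{-1}(\Omega)$. Its deviation from a fixed target $x^T\in X$ is penalized with a bounded, strictly positive, self-adjoint weight $M$.

Alternatively, the target may be imposed exactly, provided that (11) is exactly controllable uniformly in $\mu$. For $a=0$ it suffices to have exact controllability at the speed $\mu_0$; see [2] for geometric conditions.

**Theorem 3 (Viscous damping does not remove the barrier).** *In either setting, $d_N(\mathcal M)=O(N^{-1/2})$ for every target. For every target outside a closed affine subspace of infinite codimension, case (B) of Theorem 2 holds. For these targets, $d_N(\mathcal M)\asymp N^{-1/2}$ if $\dim U<\infty$.*

*In particular, the lower bounds hold for infinitely many of the targets $(e_k,0)$ and $(0,e_k)$, where the $e_k$ are the Dirichlet eigenfunctions of $\Omega$.*

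*Proof.* In the variable $x=(v,\mu^{-1}(\partial_tv+av))$, the problem has the form (1)–(2) with

$$Ax=(x_2,\Delta x_1),\qquad D_\mu x=(-ax_1,0),\qquad E_\mu x=(x_1,\mu x_2-ax_1).$$

The operator $A$ has domain $H_0^1\times L^2$ and generates a unitary group on $X$. Dirichlet control in $L^2$ is admissible in this space [12]. The operators $E_\mu$ are uniformly invertible. Thus Assumptions 1, 2 and 3 (a) hold.

To verify Assumption 3 (b), let $z$ solve $\partial_{ss}z=\Delta z$ on $(0,h)$, with zero initial data and boundary values $g\in L^2(0,h;U_0)$. We show that $\|(z,\partial_sz)(h)\|_X\ge\frac12\|g\|$ for small $h$.

Assume first that $U_0$ has an orthonormal basis of smooth functions $\theta_l$. By density we may take $g=\sum_lp_l(s)\theta_l$ with $p_l\in C_c^\infty(0,h)$. Let $\delta$ be the distance to $\partial\Omega$, and let $h$ be smaller than the width of a fixed collar on which $\delta$ is smooth. Extend each $\theta_l$ to the collar so that it is constant along normals, and put

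$$\tilde z(s,y)=\sum_lp_l(s-\delta(y))\,\theta_l(y).$$

This function is supported in the collar and has the same initial and boundary values as $z$. Since $|\nabla\delta|=1$ and $\nabla\delta\cdot\nabla\theta_l=0$,

$$(\partial_{ss}-\Delta)\tilde z=\sum_l\big(p_l'(s-\delta)\,\theta_l\,\Delta\delta-p_l(s-\delta)\,\Delta\theta_l\big).$$

We have $p_l'(s-\delta)=-\nabla\delta\cdot\nabla[p_l(s-\delta)]$. The right-hand side is therefore bounded in $H^{-1}(\Omega)$ by $C_{U_0}\|g\|$, uniformly in $s$. By Duhamel's formula, $\|z(h)-\tilde z(h)\|_{L^2}\le C_{U_0}h\|g\|$. Normal coordinates give $\|\tilde z(h)\|_{L^2}=(1+O(h))\|g\|$. Hence

$$\|z(h)\|_{L^2}\ge(1-C'_{U_0}h)\|g\|.$$

For general $U_0$, choose a linear map from $U_0$ to $C^\infty(\partial\Omega)$ that differs from the inclusion into $L^2(\partial\Omega)$ by at most $\varepsilon$ in norm. Let $K$ be the norm of the input map on $L^2((0,1)\times\partial\Omega)$. We obtain the lower bound $\big((1-C_\varepsilon h)(1-\varepsilon)-K\varepsilon\big)\|g\|$. This is at least $\frac12\|g\|$ if first $\varepsilon$ and then $h$ is chosen small.

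Theorems 1 and 2 now apply. The closed linear span of the exceptional targets has infinite codimension. It cannot contain all but finitely many elements of an orthogonal basis, which proves the last claim. ∎

### 4.3 Comparison of Computational Costs

Suppose that case (B) holds with $\dim U<\infty$. A reduced space of accuracy $\varepsilon$ then needs dimension $N\asymp\varepsilon^{-2}$, and the greedy algorithm attains this order. The lower bound also applies to every machine learning surrogate that predicts coefficients in a fixed basis. By Theorem 1, returning a suitable stored snapshot already achieves the optimal order.

The online phase of the greedy reduced model applies the Gramian $N$ times. It pays off when $N$ is smaller than the number of conjugate gradient iterations for the full problem [9, Section 5.2.2]. Since $Q_\mu$ is uniformly well conditioned, that number is $O(\log(1/\varepsilon))$. The criterion therefore fails for all sufficiently small $\varepsilon$, however strong the fixed viscous damping is.

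## 5 Exact Asymptotics for the Damped String

We now consider the continuous counterpart of the second test case in [9], whose parameter is the square of our $\mu$. For $\nu\ge0$, let

$$\partial_{tt}v+\nu\partial_tv=\mu^2\partial_{yy}v\quad\text{on }(0,1),\qquad v(t,0)=0,\qquad v(t,1)=u(t),$$

with fixed initial data in $H^1_0\times L^2$. Given $\kappa>0$, $v^T\in C[0,1]$ and $w^T\in L^2(0,1)$, the cost is

$$\frac\kappa2\Big(\|v(T)-v^T\|_{L^2}^2+\|\partial_tv(T)-w^T\|_{L^2}^2\Big)+\frac\rho2\int_0^Tu^2\,dt.$$

It is infinite if $\partial_tv(T)\notin L^2$, so this problem is not covered by Theorem 3. We assume $\mu_0T\ge1$ and denote the optimal control and state by $u_\mu$ and $v_\mu$. In the normalization of [9], the final time adjoint is

$$\psi_\mu=\kappa\big(v_\mu(T)-v^T,\ \partial_tv_\mu(T)-w^T\big)\in L^2\times L^2.$$

We set $\mathcal M_\psi=\{\psi_\mu:\mu\in\mathcal P\}$. In this section, constants may depend on all the data.

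### 5.1 The Structure of the Gramian

Let $\mathbb T=\mathbb R/2\mathbb Z$, and let $X$ be the space of functions in $L^2(\mathbb T)$ with mean zero. Write $(\sigma F)(\xi)=F(-\xi)$, and denote the odd and even parts of $F$ by $F_o$ and $F_e$. We encode the state as $x\in X$ by

$$v(1-\xi)=x_o(\xi),\qquad\partial_tv(1-\xi)=-\mu\,x_e'(\xi)\qquad(0<\xi<1).$$

Modulo constant functions, the state equation becomes

$$\dot x=\mu(-\partial_\xi x+2u\delta_0)-\tfrac\nu2(x+\sigma x).$$

The cost has the form (2) with $E_\mu=\mathrm{Id}$ and

$$S_\mu F=\frac2\kappa\big(F_o+\mu^{-2}(-\partial_\xi^2)^{-1}F_e\big).$$

Assumptions 1 and 3 are immediate, since $-\partial_\xi$ generates the translations. From $x(T)-x^T_\mu=S_\mu\varphi_\mu$ we obtain

$$\psi_\mu(1-\xi)=\Big(2(\varphi_\mu)_o(\xi),\ \frac2\mu\int_0^\xi(\varphi_\mu)_e\Big). \tag{12}$$

Define the observation $(\mathcal O_\mu F)(s)=(e^{sG_\mu^*}F)(0)$ for $0<s<\mu_1T$. Then

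$$\Lambda_\mu=\frac{4\mu}\rho\,\mathcal O_\mu^*\mathbf 1_{(0,\mu T)}\mathcal O_\mu,\qquad u_\mu(t)=-\frac{2\mu}\rho(\mathcal O_\mu\varphi_\mu)(\mu(T-t)). \tag{13}$$

Put $a=\nu/(2\mu)$. The function $Z=e^{as}e^{sG_\mu^*}F$ satisfies $\partial_sZ=(\partial_\xi-a\sigma)Z$. Since $\partial_\xi$ and $\sigma$ anticommute, $\partial_{ss}Z=\partial_{\xi\xi}Z+a^2Z$. Riemann's formula for this equation reads

$$Z(s,0)=\frac12\,\partial_s\int_{-s}^sR\,F\,d\xi+\frac12\int_{-s}^sR\,(F'-a\sigma F)\,d\xi.$$

Here $R=I_0(a\sqrt{s^2-\xi^2})$, with the modified Bessel function $I_0$, is entire in $(a,s,\xi)$. An integration by parts gives

$$(\mathcal O_\mu F)(s)=e^{-as}F(s)+(\mathcal K_\mu F)(s),\qquad(\mathcal K_\mu F)(s)=\int_{-s}^sk(a,s,\xi)F(\xi)\,d\xi, \tag{14}$$

with an entire kernel $k$.

We also define

$$m_\mu(\xi)=\sum_{\substack{0<s<\mu T\\ s\equiv\xi\ (\mathrm{mod}\ 2)}}e^{-\nu s/\mu},\qquad\mathcal N_\mu F=\frac2\kappa F_o+\frac{4\mu}\rho m_\mu F.$$

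The operator $\mathcal N_\mu$ acts on the pair $(F(\xi),F(-\xi))$ by the matrix

$$\frac1\kappa\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\frac{4\mu}\rho\begin{pmatrix}m_\mu(\xi)&0\\0&m_\mu(-\xi)\end{pmatrix}. \tag{15}$$

Since $\mu T\ge1$, we have $m_\mu(\xi)+m_\mu(-\xi)\ge e^{-\nu T}$ almost everywhere. The matrices (15) are therefore uniformly positive definite.

**Lemma 4 (Local form of the linear system).** *Assumption 2 holds, and $Q_\mu=\mathcal N_\mu+\mathcal C_\mu$, where $\mathcal C_\mu$ is an integral operator with uniformly bounded kernel. On the open arcs into which the points $0,1,\pm\mu T$ divide $\mathbb T$, the functions $\varphi_\mu$ have a common bound and a common modulus of continuity.*

*Proof.* Insert (14) into (13). The product of the two leading terms is multiplication by $4\mu m_\mu/\rho$. The remaining terms have bounded kernels, as do the subtraction of the mean and the operator $(-\partial_\xi^2)^{-1}$. This gives the decomposition.

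Both $\mathcal K_\mu$ and $\mathcal K_\mu^*$ map $L^2$ boundedly into $C^{1/2}$. It follows that $\mathcal C_\mu$ maps $L^2$ into functions that are $C^{1/2}$ on the arcs between $0$ and $\mu T$, with uniform bounds.

For coercivity, (14) gives

$$\langle Q_\mu F,F\rangle\ge\tfrac12\langle\mathcal N_\mu F,F\rangle-C\|\mathcal K_\mu F\|^2.$$

The operators $\mathcal K_\mu$ are compact and norm continuous in $\mu$. Hence $\|\mathcal K_\mu F\|\le\varepsilon\|F\|+C_\varepsilon\|F\|_{H^{-1}}$ for every $\varepsilon>0$, uniformly in $\mu$. Moreover $\|F\|_{H^{-1}}^2\le C\langle S_\mu F,F\rangle\le C\langle Q_\mu F,F\rangle$. Taking $\varepsilon$ small proves Assumption 2.

Finally, $\varphi_\mu=\mathcal N_\mu^{-1}(b_\mu-\mathcal C_\mu\varphi_\mu)$. The uncontrolled final state is bounded in $H^1(\mathbb T)$, and the encoded targets are equicontinuous on $(-1,0)$ and on $(0,1)$. The last claim follows by inverting (15) pointwise. ∎

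### 5.2 The Limit of the Widths

The following fact about the Wiener spiral is classical. We include the proof, whose lower bound is the averaging argument of Ismagilov [8].

**Lemma 5 (Curves with orthogonal increments).** *Let $(\zeta_\mu)_{\mu\in\mathcal P}$ be a continuous curve in a Hilbert space with $\zeta_{\mu_0}=0$, whose increments over nonoverlapping intervals are orthogonal. Then $\sqrt N\,d_N(\{\zeta_\mu\})\to\|\zeta_{\mu_1}\|/\pi$.*

*Proof.* We have $\langle\zeta_\alpha,\zeta_\beta\rangle=\min(\|\zeta_\alpha\|^2,\|\zeta_\beta\|^2)$. Up to a linear isometry, the curve is therefore $\|\zeta_{\mu_1}\|\,W$, where $W=\{\mathbf 1_{(0,t)}:0\le t\le1\}\subset L^2(0,1)$.

The kernel $\min(s,t)$ has the eigenvalues $\pi^{-2}(k-\frac12)^{-2}$. Averaging the squared distance over $t$ gives $d_N(W)^2\ge\pi^{-2}\sum_{k>N}(k-\frac12)^{-2}$.

Conversely, $\mathbf 1_{(0,t)}(s)=t-s+\{s-t\}$, where the braces denote the fractional part. The function $s$ and the trigonometric polynomials of degree at most $n$ span a space of dimension $2n+2$. Its squared error on $W$ is at most $\sum_{|k|>n}(2\pi k)^{-2}\le1/(2\pi^2n)$. ∎

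For $\mu T\notin\mathbb N$, define

$$m_+(\mu)=\sum_{0<2k<\mu T}e^{-\nu(T-2k/\mu)},\qquad m_-(\mu)=\sum_{\mu T<2k<2\mu T}e^{-\nu(2k/\mu-T)},$$

where $k$ runs over the integers. These are the right limit of $m_\mu$ at $\mu T$ and the value of $m_\mu$ at $-\mu T$. Note that $m_->0$.

**Theorem 4 (Asymptotics for the damped string).** *In the setting of this section, $d_N(\mathcal M_\psi)=O(N^{-1/2})$. Moreover, the following statements hold.*

*(i) If $\mu T\notin\mathbb N$ for all $\mu\in\mathcal P$, then $u_\mu(0)=\lim_{t\downarrow0}u_\mu(t)$ exists and is continuous in $\mu$, and*

$$\lim_{N\to\infty}\sqrt N\,d_N(\mathcal M_\psi)=\frac{2\kappa\sqrt T}{\pi}\,e^{-\nu T/2}\Bigg(\int_{\mathcal P}\frac{u_\mu(0)^2\,d\mu}{\big(1+m_+/m_-+4\kappa\mu m_+/\rho\big)^2}\Bigg)^{1/2}. \tag{16}$$

*(ii) If $\mu_0<2/T<\mu_1$ and $v^T(1)\ne0$, then $d_N(\mathcal M_\psi)\asymp N^{-1/2}$ for every $\rho$ outside a discrete subset of $(0,\infty)$.*

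*Proof.* By (12), $\psi_\mu$ is the image of $\varphi_\mu$ under a Lipschitz family of bounded operators. It therefore satisfies (9) as well, which gives the upper bound.

*Proof of (i).* On $\mathbb T$, the point $\mu T$ stays at a positive distance from $0$, $1$ and $-\mu T$. By Lemma 4, (13) and (14), the controls $u_\mu$ are equicontinuous on a fixed interval $(0,t_0)$. So $u_\mu(0)$ exists and is the uniform limit of the averages $h^{-1}\int_0^hu_\mu$. Each average is continuous in $\mu$, and hence so is $u_\mu(0)$.

Let $I=[\alpha,\beta]$ have length $h$, and let $J$ be the interval $(\alpha T,\beta T)$, also regarded as an arc of $\mathbb T$. All the following error terms are in $L^2$ and are uniform in $I$. By the second identity in (7), together with (13) and (14),

$$Q_\alpha(\varphi_\beta-\varphi_\alpha)=2\,\mathcal O_\beta^*\big[\mathbf 1_J\,u_\beta(T-\cdot/\beta)\big]+O(h)=2e^{-\nu T/2}u_\alpha(0)\mathbf 1_J+o(\sqrt h).$$

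Take the matrix (15) at $\mu=\alpha$, with $m_\mu(\pm\xi)$ replaced by $m_\pm(\alpha)$. Let $(n_1,n_2)$ be the first column of its inverse, and put $z=n_1\mathbf 1_J+n_2\mathbf 1_{-J}$. Its mean $\bar z$ and its $L^1$ norm are $O(h)$. By Lemma 4, $Q_\alpha(z-\bar z)=\mathbf 1_J+O(h)$. Coercivity now gives

$$\varphi_\beta-\varphi_\alpha=2e^{-\nu T/2}u_\alpha(0)\,(n_1\mathbf 1_J+n_2\mathbf 1_{-J})+o(\sqrt h). \tag{17}$$

Inverting the matrix shows that $n_1-n_2=\kappa/(1+m_+/m_-+4\kappa\alpha m_+/\rho)$. Define

$$j(\mu)=\frac{2\kappa e^{-\nu T/2}u_\mu(0)}{1+m_+/m_-+4\kappa\mu m_+/\rho},\qquad y(\mu)=1-\operatorname{dist}(\mu T,2\mathbb Z).$$

On $\mathcal P$, the function $y$ is affine with slope $\pm T$. From (12) and (17) we obtain

$$\psi_\beta-\psi_\alpha=\pm\big(j(\alpha)\mathbf 1_{y(I)},\,0\big)+o(\sqrt h),$$

with a sign that is independent of $I$.

The curve $\zeta_\mu=\pm\big((j\circ y^{-1})\mathbf 1_{y([\mu_0,\mu])},0\big)$ has orthogonal increments, and $\|\zeta_{\mu_1}\|^2=T\int_{\mathcal P}j^2\,d\mu$. The increments of $\psi_\mu-\zeta_\mu$ are $o(\sqrt h)$. Sampling on a uniform grid shows that the widths of this difference are $o(N^{-1/2})$.

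We use the inequality $d_{N+N'}(K+K')\le d_N(K)+d_{N'}(K')$ for both decompositions $\psi=\zeta+(\psi-\zeta)$ and $\zeta=\psi-(\psi-\zeta)$, with $N'=\lceil\varepsilon N\rceil$. Let $N\to\infty$ and then $\varepsilon\to0$. Lemma 5 gives (16).

*Proof of (ii).* Suppose that $d_N(\mathcal M_\psi)\asymp N^{-1/2}$ fails. Applying (i) on subintervals shows that $u_\mu(0)=0$ whenever $\mu T\notin\mathbb N$. By (17), on each compact interval of such parameters the widths of $\{\varphi_\mu\}$ are $o(N^{-1/2})$. By Theorem 2, $\varphi_\mu$ is Lipschitz there, with a constant independent of the interval. By continuity it is Lipschitz on all of $\mathcal P$.

Fix $\mu=2/T$ and drop this index. For intervals $I$ with one endpoint at $2/T$, Lipschitz continuity and (4) give $(Q_\beta-Q_\alpha)\varphi=O(|I|)$. By (6) and (10), $\|\mathbf 1_IL^*\varphi\|=O(|I|)$. The one-sided limits of $\mathcal O\varphi$ at $s=2$ exist by Lemma 4, and so

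$$(\mathcal O\varphi)(2-)=(\mathcal O\varphi)(2+)=0. \tag{18}$$

The map $\rho\mapsto\varphi\in X$ is real analytic on $(0,\infty)$. By (14) and the identity $\varphi=\mathcal N^{-1}(b-\mathcal C\varphi)$, so are the two limits in (18). It therefore suffices to show that (18) fails for all large $\rho$.

Assume (18). Then $u(0)=0$ by (13), and $\varphi(0+)=\varphi(0-)$ by (14). In particular $S\varphi$ is continuous at $\xi=0$. Let $z=-\Lambda\varphi=S\varphi-b$ be the contribution of the control to the final state. Its jump at zero equals that of the encoded target, namely $2v^T(1)$. By (13) and (14),

$$z(0-)=2e^{-\nu T/2}u(0)+O(\|u\|_{L^2})=O(\|u\|_{L^2}),$$

with constants independent of $\rho$. Consequently

$$z_e(0)=v^T(1)+O(\|u\|_{L^2}).$$

On the other hand, the optimal cost is at most the cost of the zero control, which is finite and independent of $\rho$. As $\rho\to\infty$, we therefore have $u\to0$ and $z\to0$ in $L^2$, while the velocity penalty keeps $z_e$ bounded in $H^1(\mathbb T)$. Hence $z_e(0)\to0$. Since $v^T(1)\ne0$, (18) is impossible for large $\rho$. ∎

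**Remark 5 (The experiment of Kleikamp, Lazar and Molinari).** The data in [9] correspond to $T=1$, $\mathcal P=[\sqrt3,\sqrt{10}]$ and $v^T(y)=y$, so part (ii) applies for every $\nu$ and $\kappa$. We have not shown that the particular value $\rho=0.1$ avoids the exceptional set. By part (i), it does so as soon as $u_\mu(0)\ne0$ for one non-integer $\mu\in\mathcal P$.

The mechanism behind (16) is that switching on the control emits a jump. By time $T$ this jump has reached a position that depends on $\mu$, and damping has reduced its height by the factor $e^{-\nu T/2}$. For $\nu=10$ the factor is about $7\cdot10^{-3}$. This is consistent with the fast initial decay and later slowdown reported in [9], although our theorem concerns the continuous equation and not its finite difference discretization.

## 6 Conclusion and Outlook

When the parameter scales the speed of a linear system satisfying Assumptions 1 and 2, greedy control converges at least at the rate $N^{-1/2}$, with or without dissipation. For Dirichlet boundary control of waves, this exponent is optimal for all but exceptional targets, and bounded viscous damping does not change it. The slow decay does not need singular or moving data, because the optimal control creates the singularity itself.

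For infinite-dimensional control spaces, our lower bound holds along a subsequence and loses a logarithmic factor. We do not know whether a two-sided bound holds on every domain. Parameters that change the speed differently in different parts of the domain are not covered, since they do not act as a change of the time horizon. It would be interesting to determine the exponent in that case, and to find out whether reduced models that transport the switching singularity can overcome the barrier for the cost (2).
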